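# Reducing changepoint localization to change detection by replaying the detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sequential change detector, used only as a black box, yields a confidence set for the changepoint. For each candidate time, shuffle the stopped data on either side of it and rerun the detector. Keep the candidate if the alarm is often no later than the real one. This set has finite-sample, distribution-free conditional coverage for every stopping rule. It needs no score function, no historical data and no knowledge of the run-length distribution. Its width is controlled by the detector's performance: when false alarms are rare, a detector with logarithmic mean delay that exceeds the optimum by $r$ gives width $O_P(1+r+\log(1/\alpha))$ at level $1-\alpha$. For nearly optimal detectors the size matches, to first order as $\alpha\to0$, the best achievable with known distributions. For CUSUM we find an exact phase transition. If the false alarm probability over the monitoring horizon is below $\alpha$, the width is bounded in probability. If it is above $\alpha$, every distribution-free confidence set has size linear in the horizon with probability bounded away from zero.

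**Keywords:** Post-detection inference, permutation tests, optional stopping, black-box reductions.

## 1 Introduction

Let $\mathbf X=(X_1,X_2,\dots)$ take values in a measurable space $\mathcal X$, and suppose that
$$X_1,\dots,X_{T-1}\sim F_0,\qquad X_T,X_{T+1},\dots\sim F_1,$$
where $T$, $F_0$ and $F_1\ne F_0$ are unknown. A detection algorithm $\mathcal A$ raises an alarm at a stopping time $\tau=\mathcal A(\mathbf X)$. From $X_1,\dots,X_\tau$ we want a small set $\mathcal C$ such that, whatever $F_0,F_1$ and $T$ are,
$$\mathbb P_{F_0,T,F_1}(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha.\tag{1}$$

Saha and Ramdas (2026) gave the first distribution-free construction. They treat localization as a second task with its own score and test martingales. They set permutation methods aside because stopping destroys exchangeability.

This paper asks whether the second task is needed. A good detector has already been designed to distinguish $F_0$ from $F_1$. Can that ability be turned into a valid and short confidence set merely by running the detector again?

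It can. We call the method *replay*. It compares the observed alarm time with the alarm times on shuffled copies of the stopped data. The stopped data are not exchangeable, but the comparison gives a valid p-value nonetheless.

### 1.1 Prior work on post-detection confidence sets

Ding (2003) and Wu (2007) give asymptotic inference after CUSUM (Page, 1954) for known distributions in an exponential family. Saha and Ramdas (2025) obtain (1) for general detectors when the pre- and post-change classes are specified and disjoint.

The method of Saha and Ramdas (2026) needs no such classes, but it has two limitations.

1. It requires a conservative estimate of $\mathbb P_{F_0,\infty}(\tau\ge t)$. This is available if the detector is distribution-free, if its false alarm probability is known to be below one, or if historical data exist.
2. Its bounded-size guarantee conditions on a delay of at least $s\log T$, where the stated constants force $s>8000$. That guarantee does not address a detector that stops about as soon as possible.

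Offline, distribution-free sets are due to Dandapanthula and Ramdas (2025) and Hore and Ramdas (2026a,b). The permutation group used below is that of Hore and Ramdas (2026a). These methods take a fixed sample size and a score function as given.

### 1.2 Permutation inference and optional stopping

Ranking the outcomes of a sequential experiment by their stopping time is the classical stagewise ordering (Siegmund, 1978; Tsiatis et al., 1984). It is ordinarily calibrated under a known null law. Replay replaces that law by the permutation law of the stopped sample. Nair and Janson (2023) also use a known adaptive algorithm in randomization tests, with a deterministic horizon.

The probabilistic fact behind Theorem 1 is a time-reversed form of a classical property of the Azéma supermartingale of a random time; see Nikeghbali (2006). Our observation is that symmetry makes this process computable without knowing the distribution.

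### 1.3 Our contribution

- **Coverage for every detector.** Replay p-values are valid under arbitrary stopping rules (Theorem 1), and the resulting set satisfies (1) (Theorem 2).
- **A reduction from localization to detection.** We bound the width using only the detector's false alarm probability and mean delay (Theorem 3). The leading constants are sharp (Theorem 4).
- **An exact threshold.** After CUSUM, short distribution-free sets exist when the false alarm probability is below $\alpha$ and do not exist when it is above (Theorem 5). Replay attains this threshold. No anytime-valid method that ignores the detector does so for all CUSUM rules, even with Gaussian data (Theorem 6).

Section 2 describes the method, Section 3 bounds its size, and Section 4 treats the threshold. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

We write $\mathbb P_T$ for the law with a change at $T$, $\mathbb P_\infty$ for the law without a change, and $[s,n]=\{s,\dots,n\}$. For $t\le n$, let $\Pi_{t,n}$ be the group of permutations of $[1,n]$ that map $[1,t-1]$ onto itself. Such a permutation $\pi$ rearranges the first $n$ terms of $\mathbf X$ into a sequence $\mathbf X^\pi$. Define
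$$\mathsf M_{t,n}f(\mathbf X)=\frac1{|\Pi_{t,n}|}\sum_{\pi\in\Pi_{t,n}}f(\mathbf X^\pi).$$

**Assumption 1.** The law of $\mathbf X$ is invariant under $\Pi_{T,n}$ for every $n\ge T$.

This holds when the two segments are independent and each is exchangeable. It is somewhat stronger than the marginal exchangeability assumed by Saha and Ramdas (2026).

The detector may be randomized. Its independent seed is then an extra coordinate that is never permuted and is reused in every rerun.

### 2.2 The replay principle

**Theorem 1.** *Let $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ be finite groups of measurable transformations that preserve the law of $\mathbf X$. Let $\sigma=\sigma(\mathbf X)\in\mathbb N\cup\{\infty\}$, and put*
$$h_n=\frac1{|\Gamma_n|}\sum_{g\in\Gamma_n}\mathbf 1\{\sigma(g\mathbf X)\le n\}.$$
*If $w=w(\mathbf X)\ge0$ is invariant under every $\Gamma_n$, then $\mathbb P(\sigma<\infty,\ h_\sigma\le w)\le\mathbb Ew$.*

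For example, stop an exchangeable sequence by any rule. Compute the fraction of orderings of the observed sample on which the rule would have stopped by the end of that sample. Taking $w=\alpha$ shows that this fraction is a p-value, with no correction for the number of times at which one could have stopped.

### 2.3 The replay confidence set

For $t\le n$, let
$$u_{t,n}=\mathsf M_{t,n}\mathbf 1\{t\le\tau\le n\},\qquad s_t=\mathsf M_{t,n}\mathbf 1\{\tau\ge t\}.$$
Both are computable from $X_1,\dots,X_n$. The second is a symmetric function of $X_1,\dots,X_{t-1}$ and is positive when $t\le\tau$. Define
$$p_t=\frac{u_{t,\tau}}{s_t},\qquad\mathcal C=\{t\in[1,\tau]:p_t>\alpha\}.\tag{2}$$
If there is no alarm, nothing is excluded and $\mathcal C=\mathbb N$.

> **Algorithm 1: Monte Carlo replay.**
> *Input:* data $X_1,\dots,X_n$ with $n=\tau$, detector $\mathcal A$, level $\alpha$, integer $B\ge1$.
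>
> For each $t\in[1,n]$:
> 1. Shuffle $X_1,\dots,X_{t-1}$ and $X_t,\dots,X_n$ separately, and run $\mathcal A$ on the result. Discard the run if it stops before $t$.
> 2. Repeat independently until $B$ runs have been kept. Let $B_t$ be the number of these that stop by time $n$.
> 3. Include $t$ if $(1+B_t)/(1+B)>\alpha$.

**Theorem 2.** *Under Assumption 1, for every $\alpha\in(0,1)$ and every stopping time with $\mathbb P_T(\tau\ge T)>0$, the set (2) satisfies (1). So does the output of Algorithm 1, for every $B$.*

The size results below concern the set (2).

## 3 Theoretical guarantees on the size of the confidence set

### 3.1 Bound for a black-box detector

**Assumption 2.** The observations are independent, and $I_1=\mathrm{KL}(F_1\|F_0)$ and $I_0=\mathrm{KL}(F_0\|F_1)$ are positive and finite.

Fix $F_0,F_1$ and let the monitoring horizon $N$ tend to infinity. The detector and the level $\alpha$ may depend on $N$. We evaluate performance with $T$ uniform on $[1,N]$, and write $\mathbb P,\mathbb E$ for the joint law of $(T,\mathbf X)$. The symbols $O_P$ and $o_P$ refer to $\mathbb P(\cdot\mid\tau\ge T)$. This averaging concerns size only, since coverage holds at each $T$.

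Suppose that $\mathbb P_\infty(\tau\le2N)\le\eta$, where $\eta\in(0,1]$, and define
$$a=\log\frac N\eta,\qquad\Delta=\mathbb E(\tau-T+1\mid\tau\ge T),\qquad r=\Big(\Delta-\frac a{I_1}\Big)_+.$$

**Assumption 3.** $a+\Delta=O(\log N)$ and $(1+r)\eta/\alpha^2\to0$.

For fixed $\alpha$, the second condition follows from the first whenever $\eta=o(1/\log N)$.

We call $r$ the *excess delay*. Under Assumption 3 we always have $\Delta\ge a/I_1-O(1)$, as shown in the proof of Theorem 3. CUSUM attains $a/I_1+O(1)$ when the log-likelihood ratio has finite variance under $F_1$, by the overshoot bound of Lorden (1970).

For the analysis, put
$$L_i=\frac{dF_1}{dF_0}(X_i),\qquad\Lambda_{s,n}=\sum_{i=s}^n\log L_i,\qquad Y=\Lambda_{T,\tau}-a.$$
Thus $Y$ is the evidence that the detector collected beyond what it needed. Let $R^-,R^+\ge0$ be the smallest integers with $\mathcal C\subseteq[T-R^-,T+R^+]$.

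**Theorem 3.** *Under Assumptions 2 and 3,*
$$R^-+R^+=O_P\big(1+r+\log(1/\alpha)\big).$$
*Moreover, $\mathbb E(Y_+\mid\tau\ge T)\le I_1r+O(1)$. If also $r+\log(1/\alpha)=o(\log N)$, then for all $I_0'\in(0,I_0)$ and $I_1'\in(0,I_1)$,*
$$R^-\le\frac{Y_++\log(1/\alpha)}{I_0'}+O_P(1),\qquad R^+\le\frac{Y_++\log(1/\alpha)}{I_1'}+O_P(1).\tag{3}$$

*Remark 1.* Nothing is assumed about how the detector works. For fixed $\alpha$, a delay of the optimal order gives width $O_P(\log N)$, and a first-order optimal delay gives width $o_P(\log N)$. A delay that is optimal up to an additive constant gives width $O_P(1)$, although the delay itself diverges. The same bounds hold for the smallest interval containing $\mathcal C$.

The idea of the proof is that shuffling at a wrong candidate destroys evidence. At distance $k$ from $T$, it costs about $kI_0$ units of log-likelihood on the left and $kI_1$ on the right. A nearly optimal detector has little evidence to spare. If it still raised its alarm on many shuffles, it would raise too many false alarms under $\mathbb P_\infty$.

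### 3.2 Sharpness of the bound

For $b>0$, let $\tau_b=\inf\{n:\max_{s\le n}\Lambda_{s,n}\ge b\}$ be the CUSUM rule.

**Theorem 4.** *Let Assumption 2 hold.*

*(i) Suppose that Assumption 3 holds, $\alpha\to0$ and $\log(1/\alpha)=o(\log N)$. Let $\mathcal C'$ satisfy (1) for this one pair $(F_0,F_1)$ and all $T\ge2$. Then*
$$|\mathcal C'|\ge(1-o_P(1))\,(I_0^{-1}+I_1^{-1})\log(1/\alpha).$$
*If $r=o(\log(1/\alpha))$, the replay set attains this bound.*

*(ii) For fixed $\alpha$, there are detectors satisfying all the hypotheses of Theorem 3 for which $Y\to\infty$ in probability and $|\mathcal C|=(1+o_P(1))(I_0^{-1}+I_1^{-1})Y$.*

So no method can improve the coefficient of $\log(1/\alpha)$ in the width, even if it knows $F_0$ and $F_1$. The coefficient of $Y$ cannot be improved for replay.

## 4 A phase transition in the false alarm probability

### 4.1 The threshold for CUSUM

Assumption 3 requires the false alarm probability to vanish. For CUSUM we can determine exactly how large it may be.

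**Theorem 5.** *Let Assumption 2 hold and fix $\alpha$. Let $\tau=\tau_b$ with $b=\log N+O(1)$, and suppose that $\mathbb P_\infty(\tau\le N)\to\rho$.*

*(i) If $\rho<\alpha$, the replay set satisfies $R^-+R^+=O_P(1)$.*

*(ii) If $\rho>\alpha$, there is $c>0$ such that, for all large $N$, every set $\mathcal C'$ satisfying (1) for all pairs of distinct distributions and all $T\ge2$ has*
$$\mathbb P(|\mathcal C'|\ge cN\mid\tau\ge T)\ge c.$$

*Remark 2.* When the null run length is asymptotically exponential (Pollak and Tartakovsky, 2009), the critical horizon is $\log\frac1{1-\alpha}$ times the average run length. At $\alpha=0.05$ this is about $5.1\%$ of the average run length.

Part (ii) starts from the fact that distribution-free sets are large when there is no change. Hore and Ramdas (2026b, Appendix A) note this for their offline sets. A CUSUM false alarm resembles a true detection, so the large sets also occur after true changes.

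### 4.2 Comparison with anytime-valid methods

Call sets $\mathcal C_n$, computed from $X_1,\dots,X_n$ and independent randomization, an *anytime-valid family* if
$$\mathbb P_\infty(t\notin\mathcal C_n\text{ for some }n\ge t)\le\alpha\quad\text{for all }t\ge2.$$
Inverting e-processes gives such a family. For any choice of scores and calibrators, the sets of Saha and Ramdas (2026) with total level $\alpha$ contain one: replace their survival estimate $\hat r_t\le1$ by $1$.

**Theorem 6.** *Fix $\alpha$, let $F_0=\mathcal N(0,1)$, and let $\mu_1,\dots,\mu_M>0$ be distinct. Let $\tau^{(j)}$ be the CUSUM rule for $\mathcal N(\mu_j,1)$ with threshold $b_j=\log N+O(1)$. Suppose that $\mathbb P_\infty(\tau^{(j)}\le N)\to\rho_j$ and $\sum_j\rho_j>\alpha/(1-\alpha)$.*

*Then there is $c>0$ such that, for all large $N$ and every anytime-valid family, some $j$ satisfies*
$$\mathbb P\big(|\mathcal C_{\tau^{(j)}}|\ge cN\mid\tau^{(j)}\ge T\big)\ge c\quad\text{when }F_1=\mathcal N(\mu_j,1).$$

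For example, take $\alpha=0.05$, $M=2$ and $\rho_1=\rho_2=0.03$. Replay has width $O_P(1)$ after both detectors, while every single anytime-valid family fails after at least one of them. Increasing $M$ gives the same separation at arbitrarily small false alarm probabilities.

## 5 Conclusion and future work

Replay turns any stopping rule into a distribution-free confidence set for the changepoint, and turns delay guarantees into width guarantees. The width results are asymptotic, hold in probability, and average over $T$. They do not imply bounds on the expected size. For a misspecified detector whose excess delay is of order $\log N$, we obtain only width $O_P(\log N)$. It remains open whether the factor $1+r$ in Assumption 3 can be removed.

## References

Dandapanthula, S. and Ramdas, A. (2025). Offline changepoint localization using a matrix of conformal p-values. arXiv preprint.

Ding, K. (2003). A lower confidence bound for the change point after a sequential CUSUM test. *J. Statist. Plann. Inference* 115.

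Hore, R. and Ramdas, A. (2026a). Conformal changepoint localization. arXiv:2602.06267.

Hore, R. and Ramdas, A. (2026b). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.

Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. arXiv:2301.05365.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.

Nikeghbali, A. (2006). An essay on the general theory of stochastic processes. *Probab. Surveys* 3.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.

Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection. *Theory Probab. Appl.* 53.

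Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.

Saha, A. and Ramdas, A. (2025). Post-detection inference for sequential changepoint localization. arXiv:2502.06096.

Saha, A. and Ramdas, A. (2026). Distribution-free changepoint localization after sequential change detection. arXiv:2606.01256.

Siegmund, D. (1978). Estimation following sequential tests. *Biometrika* 65.

Tsiatis, A. A., Rosner, G. L. and Mehta, C. R. (1984). Exact confidence intervals following a group sequential test. *Biometrics* 40.

Wu, Y. (2007). *Inference for Change Point and Post Change Means After a CUSUM Test.* Springer.

## A Omitted proofs

### A.1 Omitted proofs from Section 2

**Proof of Theorem 1.** Fix $m$. Let $\nu$ be the largest $n\le m$ with $h_n\le w$, or $0$ if there is none. For $j\ge n$, the function $h_j$ is $\Gamma_j$-invariant and hence $\Gamma_n$-invariant. So the event $\{\nu=n\}$ is $\Gamma_n$-invariant, and averaging over $\Gamma_n$ gives
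$$\mathbb P(\nu=n,\ \sigma\le n)=\mathbb E[h_n;\ \nu=n]\le\mathbb E[w;\ \nu=n].$$
If $\sigma\le m$ and $h_\sigma\le w$, then $\sigma\le\nu$. Sum over $n\in[1,m]$ and let $m\to\infty$. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $\Gamma_n=\Pi_{T,n\vee T}$ and $w=\alpha s_T$. Take $\sigma=\tau$ on $\{\tau\ge T\}$ and $\sigma=\infty$ otherwise. Then $h_n=u_{T,n}$ for $n\ge T$, so
$$\mathbb P_T(T\le\tau<\infty,\ p_T\le\alpha)\le\alpha\,\mathbb E_Ts_T=\alpha\,\mathbb P_T(\tau\ge T).$$
This is (1).

Set $p_T=1$ and $B_T=B$ when $\tau=\infty$. Given $\tau\ge T$, we have shown that $p_T$ is stochastically at least a uniform variable $U$. Hence $B_T\sim\mathrm{Bin}(B,p_T)$ is stochastically at least $\mathrm{Bin}(B,U)$, which is uniform on $[0,B]$. This proves the claim for Algorithm 1. ∎

### A.2 Omitted proofs from Section 3

From now on Assumption 2 holds, and $C$ denotes a constant that does not depend on $N$. Lemmas 1–7 are in Section A.4.

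Under $\mathbb P_\infty$, the operator $\mathsf M_{t,n}$ is conditional expectation given the $\Pi_{t,n}$-invariant events. Put $q_{t,n}=\mathsf M_{t,n}\mathbf 1\{\tau\le n\}=u_{t,n}+1-s_t$. Since $u_{t,n}\le s_t\le1$,
$$p_t\le q_{t,\tau}.\tag{4}$$
The following proposition is used for both Theorems 3 and 5.

**Proposition 1.** *Suppose that $\mathbb P_\infty(\tau\le2N)\le\eta\le1$ and $\eta=O(\alpha)$. Fix $H>0$, put $D=\lfloor H\log N\rfloor$, and let $y=y_N\ge1$ satisfy*
$$y\,\max_{n\le N+D}\mathbb P_\infty\Big(\max_{t\le n}q_{t,n}>\alpha\Big)\to0.\tag{5}$$
*Then on the event $\Omega_N=\{T\le\tau<T+D,\ Y\le y\}$:*

*(a) $R^-+R^+=O_P(\log N)$;*

*(b) if $y+\log(1/\alpha)=o(\log N)$, the bounds (3) hold.*

**Proof.** Fix $I_0',I_1'$, a large integer $k_0$, and
$$0<\varepsilon<\min\{I_0-I_0',\ I_1-I_1',\ 1/(4H)\}.$$
Put $K=\lfloor N^{1/12}\rfloor$ and $d_0=(\log N)/(3I_1)$. Call an event *negligible* if its probability tends to zero when first $N\to\infty$ (in the limsup sense) and then $k_0\to\infty$.

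Lemma 4 provides two families of events.

- $E^+_{k,m}$ concerns the $k$ observations starting at $T$ and the $m$ observations just before $T$. It uses $(G,G',c)=(F_1,F_0,I_1-\varepsilon)$.
- $E^-_{k,m}$ concerns the $k$ observations just before $T$ and the $m$ observations starting at $T$. It uses $(G,G',c)=(F_0,F_1,I_0-\varepsilon)$.

Let $\delta$ be the smaller of the two constants from that lemma.

*Step 1: typical data.* Outside a negligible event, the following hold on $\Omega_N$.

1. $T>\sqrt N$, and $L_i\le\sqrt K$ for $T\le i<T+D$. The second statement uses the integrability of $\log L_i$ under $F_1$.
2. $Y\ge-k_0$ and $\tau-T+1\ge d_0$. The first statement is Lemma 2. It gives $\Lambda_{T,\tau}\ge\log N-k_0$, and the strong law then gives the second.
3. For all $k,m\ge k_0$ for which the indices exist, the events $E^\pm_{k,m}$ occur, $\Lambda_{T,T+k-1}\le(I_1+\varepsilon)k$, and $\Lambda_{T-k,T-1}\ge-2I_0k$. This follows from the strong law and Lemma 4.

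With $c_0=1+2(I_0+I_1)$, these imply
$$\Lambda_{t,\tau}\ge a-c_0k\quad\text{whenever }t=T\pm k\in[1,\tau]\text{ and }k\ge k_0.\tag{6}$$

*Step 2: denominators.* We show that, outside a negligible event, on $\Omega_N$ every $t=T\pm k\in[1,\tau]$ with $k\ge k_0$ has $s_t\ge k^{-2}$. First,
$$\mathbb P_\infty(\tau\ge t,\ s_t<k^{-2})=\mathbb E_\infty[s_t;\ s_t<k^{-2}]\le k^{-2}.$$
For $t=T-k$, the same bound holds under $\mathbb P_T$.

For $t=T+k$ with $k<D$, consider $\{\tau\ge t-K,\ s_t<k^{-2}\}$. This event depends on $X_1,\dots,X_{t-1}$ and is symmetric in the last $K$ of them. By Lemma 5, its intersection with $\{L_i\le\sqrt K\text{ for }T\le i<t\}$ has $\mathbb P_T$-probability at most
$$k^{-2}+\mathbb P_\infty(t-K\le\tau<t)+CDK^{-1/4}.$$
The middle term averages over $T$ to at most $K/N$. Summing over $k$ proves the claim.

We may therefore assume that $t=T\pm k\in\mathcal C$ with $k\ge k_0$ implies $u_{t,\tau}>\alpha k^{-2}$.

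*Step 3: change of measure.* Fix $k$ and a sign, and let $t=T\pm k$. Suppose that $A_{T,n}$ is an event determined by $X_1,\dots,X_n$, with
$$A_{T,n}\subseteq\{\Lambda_{t,n}\ge a-c_0k\},\qquad\mathsf M_{t,n}\big(e^{\Lambda_{T,n}}\mathbf 1_{A_{T,n}}\big)\le\alpha e^a\theta_k.\tag{7}$$
Both $u_{t,n}$ and $\Lambda_{t,n}$ are $\Pi_{t,n}$-invariant. Hence
$$\begin{aligned}\mathbb P_T(A_{T,n},\ u_{t,n}>\alpha k^{-2})&\le\alpha e^a\theta_k\,\mathbb P_\infty(u_{t,n}>\alpha k^{-2},\ \Lambda_{t,n}\ge a-c_0k)\\&\le e^a\theta_kk^2\,\mathbb P_\infty(t\le\tau\le n,\ \Lambda_{t,n}\ge a-c_0k).\end{aligned}$$
Sum over $T\in(\sqrt N,N]$ and over $n\ge t$ with $d:=n-T+1$ between $d_0$ and $D$. Lemma 3 and $e^a\eta=N$ give
$$\frac1N\sum_{T,n}\mathbb P_T(A_{T,n},\ u_{t,n}>\alpha k^{-2})\le Ck^4\theta_k.\tag{8}$$

*Step 4: candidates within distance $K$.* Put $k_1=\lfloor\delta d_0\rfloor$. In each range below, let $A_{T,n}$ be the intersection of $\{\Lambda_{t,n}\ge a-c_0k\}$ with the two conditions listed.

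| Candidate | Event | Upper bound on $\Lambda_{T,n}$ | $\theta_k$ |
|---|---|---|---|
| $T+k$, $\ k_0\le k<D$ | $E^+_{k,T-1}$ | $a+I_1'k+\log\alpha$ | $e^{-(I_1-\varepsilon-I_1')k}$ |
| $T-k$, $\ k_0\le k\le k_1$ | $E^-_{k,d}$ | $a+I_0'k+\log\alpha$ | $e^{-(I_0-\varepsilon-I_0')k}$ |
| $T-k$, $\ k_1<k<D/\delta$ | $E^-_{k_1,d}$ | $a+y$ | $e^{y-(I_0-\varepsilon)k_1}/\alpha$ |
| $T-k$, $\ D/\delta\le k\le K$ | $E^+_{d,k}$ | $(I_1+\varepsilon)d$ | $e^{2\varepsilon D-a}/\alpha$ |

In each row, all coordinates of the listed event lie in one of the segments $[1,t-1]$ and $[t,n]$. Their permutations form a subgroup of $\Pi_{t,n}$. Averaging over that subgroup first and applying Lemma 4 proves (7) for large $N$.

Now sum (8) over $k$.

- Rows 1 and 2 give tails of convergent series, which vanish as $k_0\to\infty$.
- Under the hypothesis of (b), row 3 gives $O(D^5N^{-c})$ for some $c>0$.
- In row 4, $\theta_k\le N^{1/2}\eta/(N\alpha)=O(N^{-1/2})$, so the sum is $O(K^5N^{-1/2})\to0$.

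*Step 5: distant candidates.* Let $\mathcal B_n=\{\max_{t\le n-K}q_{t,n}>\alpha\}$. This event is symmetric in $X_{n-K+1},\dots,X_n$. By (4), $\mathcal B_\tau$ occurs if $\mathcal C$ contains some $t<T-K$.

Apply Lemma 5 for each $n\in[T,T+D-1]$. Use the restrictions from Step 1 and $\Omega_N$, namely $L_i\le\sqrt K$ on $[T,n]$ and $a-k_0\le\Lambda_{T,n}\le a+y$. The total probability is at most
$$\max_{n\le N+D}\mathbb P_\infty(\mathcal B_n)\sum_{n\ge T}\mathbb P_T(a-k_0\le\Lambda_{T,n}\le a+y)+CD^2K^{-1/4}.$$
The sum is at most $C(y+k_0)$ by Lemma 1. So the bound tends to zero by (5).

*Conclusion.* Outside a negligible event, on $\Omega_N$, statement (6), row 4 and Step 5 give $R^-<D/\delta$. Also $R^+<D$, which proves (a).

Under the hypothesis of (b), rows 1–3 further exclude every $T+k$ with $k\ge k_0$ and $I_1'k\ge Y+\log(1/\alpha)$. They likewise exclude every remaining $T-k$ with $k\ge k_0$ and $I_0'k\ge Y+\log(1/\alpha)$. This is (3). ∎

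**Proof of Theorem 3.** Assumption 3 gives $\eta=o(\alpha^2)$, so $\mathbb P(\tau\ge T)\to1$. By Wald's identity,
$$\mathbb E(Y\mid\tau\ge T)=I_1\Delta-a\le I_1r.$$
We next bound the negative part $Y_-$. Lemma 2 gives $\mathbb E[Y_-;\ T\le\tau\le2N]\le C$. On $\{\tau>2N\}$, use $Y_-\le a+Z$, where $Z=\sup_n(-\Lambda_{T,n})_+$. Ville's inequality gives $\mathbb EZ\le1$, and $a\,\mathbb P(\tau>2N)\le a\Delta/N\to0$. Thus $\mathbb E(Y_-\mid\tau\ge T)=O(1)$. This proves the bound on the mean of $Y_+$, and also $\Delta\ge a/I_1-O(1)$.

Take $H\ge1$ and $y=H(1+r)$. Markov's inequality gives $\mathbb P(\Omega_N^c\mid\tau\ge T)\le C/H$, with $C$ independent of $H$. By Lemma 6,
$$\mathbb P_\infty\Big(\max_{t\le n}q_{t,n}>\alpha\Big)\le16\eta/\alpha^2\quad\text{for }n\le2N,$$
so (5) holds. Apply Proposition 1 and let $H\to\infty$. We obtain $R^-+R^+=O_P(\log N)$ in all cases, and (3) when $r+\log(1/\alpha)=o(\log N)$.

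Every subsequence has a further subsequence on which $(r+\log(1/\alpha))/\log N$ either tends to zero or stays bounded away from zero. The first assertion of the theorem follows from (3) in the first case, and from the $O_P(\log N)$ bound in the second. ∎

For CUSUM, Ville's inequality applied backward from $n$ gives
$$\mathbb P_\infty(\tau_b=n)\le e^{-b}.\tag{9}$$

**Proof of Theorem 4.** (i) Fix $\varepsilon\in(0,1/2)$. Let $W_T$ consist of the integers $t$ with
$$-\frac{1-2\varepsilon}{I_0}\log\frac1\alpha\le t-T\le\frac{1-2\varepsilon}{I_1}\log\frac1\alpha.$$
The logarithm of $d\mathbb P_T/d\mathbb P_t$ is $-\Lambda_{t,T-1}$ for $t<T$ and $\Lambda_{T,t-1}$ for $t>T$. Let $\Xi$ be the event that $W_T\subseteq[2,\tau]$ and $d\mathbb P_T/d\mathbb P_t\le\alpha^{\varepsilon-1}$ for all $t\in W_T$. The strong law and the bound $\tau-T+1\ge d_0$ from Step 1 give $\mathbb P(\Xi)\to1$.

For $t\in W_T$ with $t\ge2$,
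$$\mathbb P_T(t\notin\mathcal C',\ \Xi)\le\alpha^{\varepsilon-1}\mathbb P_t(t\notin\mathcal C',\ \tau\ge t)\le\alpha^\varepsilon.$$
So the fraction of $W_T$ missing from $\mathcal C'$ tends to zero in probability. Let $\varepsilon\to0$. The matching upper bound for replay follows from (3).

(ii) Take $\eta=1/\log N$, $b=a+\log2$, and integers $m\to\infty$ with $m=o(\log N)$. Let the seed $U$ be uniform modulo $m$, and let $\tau$ be the first time $n\ge\tau_b$ with $n\equiv U\pmod m$.

By (9), $\mathbb P_\infty(\tau\le2N)\le\eta$. The rule $\tau_b$ stops no later than the first passage of $\Lambda_{T,\cdot}$ over $b$. So the elementary renewal theorem gives $r=o(\log N)$, and Theorem 3 applies.

The wait $\tau-\tau_b$ is uniform on $[0,m-1]$ and independent of the data. Lemma 2 for $\tau_b$ and the strong law after $\tau_b$ show that $Y\to\infty$ in probability.

Suppose that $\tau=n$ and $\Lambda_{t,n}\ge b$. Every permutation in $\Pi_{t,n}$ preserves this sum, and $n\equiv U$. Hence every rerun stops by $n$, and $p_t=1$. By the strong law, for each $\varepsilon>0$ this applies to all $t$ with
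$$-\frac{Y-O_P(1)}{I_0+\varepsilon}\le t-T\le\frac{Y-O_P(1)}{I_1+\varepsilon}.$$
These points lie in $[1,\tau]$ with probability tending to one, because $Y=o_P(\log N)$. Together with (3), this proves the claim. ∎

### A.3 Omitted proofs from Section 4

**Proof of Theorem 5(i).** We first show that for every $\varepsilon>0$, uniformly in $n\le2N$,
$$\mathbb P_\infty\Big(\max_{t\le n}q_{t,n}>\mathbb P_\infty(\tau\le n)+\varepsilon\Big)\to0.\tag{10}$$
Let $m=\lceil2b/I_1\rceil$ and $\kappa=N^{1/4}$. For a set $J$ of indices, put
$$A_J=\Big\{\prod_{i\in J}(L_i\wedge\kappa)\ge e^b\Big\}.$$
Call an interval $J\subseteq[1,n]$ *short* if $|J|\le m$.

Let $\mathcal E$ be the event that, for some $s\le n$, the walk $\Lambda_{s,\cdot}$ reaches $b$ by time $n$, and its first passage either takes more than $m$ steps or uses a step with $L_i>\kappa$. Changing measure at the first passage gives
$$\mathbb P_\infty(\mathcal E)\le ne^{-b}\big[\mathbb P_1(\Lambda_{1,m}<b)+m\,\mathbb P_1(L_1>\kappa)\big]\to0.$$
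By Lemma 6, $\max_t\mathsf M_{t,n}\mathbf 1_{\mathcal E}\to0$ in $\mathbb P_\infty$-probability.

Partition $[1,n]$ into $O(\sqrt N)$ consecutive cells with lengths between $\sqrt N$ and $3\sqrt N$. Use a single cell if $n<\sqrt N$. For a cell $V$, let $f_V$ indicate that $A_J$ occurs for some short $J$ disjoint from $V$. Then $\mathbb E_\infty f_V\le\mathbb P_\infty(\tau\le n)$, and
$$\mathbf 1\{\tau\le n\}\le\mathbf 1_{\mathcal E}+f_V+\sum_{J\text{ short},\ J\cap V\ne\emptyset}\mathbf 1_{A_J}.\tag{11}$$
We apply $\mathsf M_{t,n}$ to (11), where $V$ is the cell containing $t$.

*Intervals meeting the cell.* We have $\mathsf M_{t,n}\mathbf 1_{A_J}\le e^{-b}\,\mathsf M_{t,n}\prod_{i\in J}L_i$. The last average is a product of two U-statistics, one for each segment. For each order $j\le m$, such a U-statistic is a nonnegative mean-one reverse martingale in the segment length. By Doob's inequality, all of them are at most $m^2$ with probability at least $1-2/m$. There are $O(m\sqrt N)$ terms in the sum, so its contribution is $O(m^5N^{-1/2})$ simultaneously for all $t$.

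*Intervals missing the cell.* Let $\Gamma_V$ permute the indices to the left of $V$ and those to the right of $V$ separately. Let $g_V$ be the $\Gamma_V$-average of $f_V-\mathbb E_\infty f_V$. With $\pi$ uniform on $\Gamma_V$, Lemma 7 gives
$$\mathbb E_\infty g_V^2=\mathbb E_\pi\mathrm{Cov}_\infty\big(f_V(\mathbf X),f_V(\mathbf X^\pi)\big)\le\sum_{J,J'}\mathbb E_\pi\mathrm{Cov}_\infty(\mathbf 1_{A_J},\mathbf 1_{A_{\pi J'}}),$$
where $J,J'$ are short and disjoint from $V$.

A covariance vanishes if $J\cap\pi J'=\emptyset$. Otherwise it is at most $e^{-2b}\kappa^{|J\cap\pi J'|}$, by Markov's inequality. An overlap requires $J$ and $J'$ to lie on the same side of $V$, and that side has some length $s\ge\sqrt N$. By the overlap bound (14) below, such a side contributes at most $(sm)^2e^{-2b}(e^{\kappa m^2/s}-1)$. Therefore $\mathbb E_\infty g_V^2=O(m^4N^{-3/4})$.

For $t\in V$ we have $\Gamma_V\subseteq\Pi_{t,n}$, so $\mathsf M_{t,n}f_V-\mathbb E_\infty f_V=\mathsf M_{t,n}g_V$. Summing Lemma 6 over the cells gives
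$$\mathbb E_\infty\max_V\max_{t\in V}(\mathsf M_{t,n}g_V)^2=O(m^4N^{-1/4})\to0.$$
This proves (10).

Now apply Proposition 1 with $\eta=1$, $a=\log N$, $H=2/I_1$ and a constant $y$. By (9), $\mathbb P_\infty(\tau\le N+D)\to\rho<\alpha$, so (10) implies (5).

CUSUM stops no later than the first passage of $\Lambda_{T,\cdot}$ over $b$. Hence $\tau<T+D$ with probability tending to one. Also $Y$ is at most $b-a$ plus the overshoot, which is tight by Lemma 1. Letting $y\to\infty$ in Proposition 1(b) gives $R^-+R^+=O_P(1)$. ∎

For the lower bounds, we use the following change of measure. If $\Phi\ge0$ is a function of the stopped data and independent randomization, then
$$\mathbb E[\Phi;\ T\le\tau<\infty]=\frac1N\mathbb E_\infty[\Phi\cdot\mathrm{SR};\ \tau<\infty],\qquad\mathrm{SR}=\sum_{s\le\tau\wedge N}e^{\Lambda_{s,\tau}}.\tag{12}$$

**Proof of Theorem 5(ii).** Apply (1) at a changepoint $t\ge2$ with post-change law $(1-\varepsilon)F_0+\varepsilon F_1$, and let $\varepsilon\to0$. The law of $X_1,\dots,X_N$ converges in total variation to its law under $\mathbb P_\infty$. Hence
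$$\mathbb P_\infty(t\le\tau\le N,\ t\notin\mathcal C')\le\alpha.$$
Let $m=\lfloor\delta N\rfloor$ and $\Phi=|\mathcal C'\cap[2,m]|$. By (9), a small fixed $\delta>0$ makes $\mathbb P_\infty(m\le\tau\le N)-\alpha$ bounded below by a positive constant for large $N$. Summing over $t\in[2,m]$ gives, for some $c_1>0$,
$$\mathbb E_\infty[\Phi;\ \tau\le N]\ge c_1N.\tag{13}$$
On $\{\tau\le N\}$, the CUSUM rule has $\mathrm{SR}\ge e^b$. So (12) gives $\mathbb E[\Phi;\ T\le\tau\le N]\ge c_1e^b\ge c_2N$ for some $c_2>0$. Since $\Phi\le N$, it follows that $\mathbb P(\Phi\ge c_2N/2,\ \tau\ge T)\ge c_2/2$. ∎

**Proof of Theorem 6.** Let $\Lambda^{(j)}_J$ be the $j$th log-likelihood ratio summed over $J$. Fix $0<\varepsilon<\min_j2/\mu_j^2$. Let $A_j$ be the event that $\Lambda_J^{(j)}\ge b_j$ for some interval $J\subseteq[1,N]$ of length at least $\varepsilon\log N$.

We have $A_j\subseteq\{\tau^{(j)}\le N\}$. Under $\mathcal N(\mu_j,1)$, the probability of reaching $b_j$ within $\varepsilon\log N$ steps tends to zero. Changing measure at the first passage shows that the two events differ by $\mathbb P_\infty$-probability $Ne^{-b_j}o(1)$. Thus $\mathbb P_\infty(A_j)\to\rho_j$.

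Let $\beta_*<1$ be the largest Hellinger affinity between two of the $M+1$ normal laws. Every $\Lambda^{(j)}_J$ is increasing in the observations. For $i\ne j$, apply Lemma 7, and then Markov's inequality to $\exp\{(\Lambda^{(i)}_J+\Lambda^{(j)}_{J'})/2\}$. This gives
$$\mathrm{Cov}_\infty(\mathbf 1_{A_i},\mathbf 1_{A_j})\le e^{-(b_i+b_j)/2}\sum_{J\cap J'\ne\emptyset}\beta_*^{|J\cup J'|}\le C\sum_{v\ge\varepsilon\log N}v^4\beta_*^v\to0.$$
With $S=\sum_j\rho_j$, the second moment inequality yields
$$\liminf_N\mathbb P_\infty\Big(\bigcup_jA_j\Big)\ge\frac{S^2}{S+S^2}>\alpha.$$

Take $m=\lfloor\delta N\rfloor$ with $\delta$ small. By (9), the event $\bigcup_j\{m\le\tau^{(j)}\le N\}$ has $\mathbb P_\infty$-probability at least $\alpha+c_3$ for some $c_3>0$ and all large $N$. For each $t\in[2,m]$, with probability at least $c_3$, this event occurs and $t\in\mathcal C_n$ for all $n\ge t$. Therefore
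$$\sum_j\mathbb E_\infty\big[|\mathcal C_{\tau^{(j)}}\cap[2,m]|;\ \tau^{(j)}\le N\big]\ge c_3(m-1).$$
So (13) holds for some $j$, and we conclude as in the previous proof. ∎

### A.4 Auxiliary lemmas

Let $\beta=\mathbb E_\infty L_1^{1/2}=\mathbb E_1L_1^{-1/2}<1$ and $S_j=\Lambda_{1,j}$, with $S_0=0$. Recall that under $\mathbb P_1$ all observations have law $F_1$.

**Lemma 1.** *Under $\mathbb P_1$, the expected number of visits of $(S_j)$ to any real interval of length one is at most $C$, and the overshoot over a level $b>0$ is tight uniformly in $b$. Also $\sum_{j\ge1}\mathbb P_\infty(S_j\ge x)\le Ce^{-x}$ for every real $x$.*

**Proof.** By the strong Markov property at the first visit, the expected number of visits is at most
$$\sum_{j\ge0}\mathbb P_1(S_j\le1)\le e^{1/2}\sum_{j\ge0}\beta^j.$$
Decompose according to the position just before the first passage. The overshoot exceeds $x$ with probability at most $C\sum_{i\ge0}\mathbb P_1(\log L_1>x+i)$, which tends to zero as $x\to\infty$. Finally,
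$$\sum_j\mathbb P_\infty(S_j\ge x)=\sum_j\mathbb E_1[e^{-S_j};\ S_j\ge x]\le C\sum_{i\ge0}e^{-x-i}.\qquad∎$$

**Lemma 2.** *If $\mathbb P_\infty(\tau\le2N)\le\eta$, then $\mathbb P(T\le\tau\le2N,\ Y\le-x)\le Ce^{-x/3}$ for $x\ge0$.*

**Proof.** By (12),
$$\mathbb P(T\le\tau\le2N,\ \mathrm{SR}\le e^{a-x/3})\le e^{a-x/3}\eta/N=e^{-x/3}.$$
On $\{T\le\tau<\infty\}$ we have $\mathrm{SR}\le We^{\Lambda_{T,\tau}}$, where
$$W=\sum_{s<T}e^{\Lambda_{s,T-1}}+\sum_{s\ge T}e^{-\Lambda_{T,s-1}}.$$
Subadditivity of the square root gives $\mathbb E\sqrt W\le2/(1-\beta)$. If $Y\le-x$ and $\mathrm{SR}>e^{a-x/3}$, then $\sqrt W>e^{x/3}$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *If $\mathbb P_\infty(\tau\le2N)\le\eta$, then for every $z\ge1$,*
$$\sum_{1\le t\le n\le2N}\mathbb P_\infty(t\le\tau\le n,\ \Lambda_{t,n}\ge a-z)\le Cz^2\eta.$$

**Proof.** Call an interval $J\subseteq[1,2N]$ *heavy* if $\Lambda_J:=\sum_{i\in J}\log L_i\ge a-z$. The left side is the expected number of heavy intervals that contain $\tau$.

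For intersecting intervals $J=[t,n]$ and $J'=[t',n']$, we have $|J\triangle J'|=|t-t'|+|n-n'|$. For an integer $w\ge1$, let $Q_w$ count the ordered pairs of intersecting heavy intervals with $|J\triangle J'|>w$. If more than $(2w+1)^2$ heavy intervals contain $\tau$, then each of them is the first member of such a pair. So their number is at most
$$(2w+1)^2\mathbf 1\{\tau\le2N\}+Q_w.$$

An intersecting pair is specified by the left endpoint of $J\cap J'$, the length $j$ of $J\cap J'$, and the two endpoint offsets. There are $4v$ choices of offsets with $|J\triangle J'|=v$.

If both intervals are heavy, then $\Lambda_{J\cap J'}\ge a-z-\xi$, where $\xi=\Lambda_{J\triangle J'}/2$. The variable $\xi$ is independent of $\Lambda_{J\cap J'}$, its law does not depend on $j$, and $\mathbb E_\infty e^\xi=\beta^v$. Summing over $j$ with Lemma 1 gives
$$\mathbb E_\infty Q_w\le CNe^{-a+z}\sum_{v>w}v\beta^v\le C\eta e^z\beta^{w/2}.$$
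Take $w=\lceil2z/\log(1/\beta)\rceil$. ∎

**Lemma 4.** *Let $0<c<\mathrm{KL}(G\|G')$. There are $\delta>0$ and measurable sets $E_{k,m}\subseteq\mathcal X^k\times\mathcal X^m$ with the following properties.*

*(i) If the $U_i$ are i.i.d. $G$ and the $V_i$ are i.i.d. $G'$, then almost surely $(U_1,\dots,U_k,V_1,\dots,V_m)\in E_{k,m}$ for all large $k$ and $m$.*

*(ii) If $k\le\delta m$, then for every point of $\mathcal X^{k+m}$, at most a fraction $e^{-ck}$ of the coordinate permutations map it into $E_{k,m}$.*

**Proof.** By the Donsker–Varadhan formula, there are a bounded $g$ and $\gamma>0$ with $\int e^g\,dG'=1$ and $\int g\,dG>c+2\gamma$. Put $\delta=\gamma e^{-\|g\|_\infty}$ and
$$E_{k,m}=\Big\{\frac1k\sum_{i\le k}g(u_i)\ge c+2\gamma,\quad\frac1m\sum_{i\le m}e^{g(v_i)}\le1+\gamma\Big\}.$$
The strong law gives (i).

For (ii), we may assume that some rearrangement of the point lies in $E_{k,m}$. Then the mean of $e^g$ over all $k+m$ coordinates is at most $1+2\gamma$. By Maclaurin's inequality, the product of $e^g$ over a uniformly random $k$-subset has mean at most $(1+2\gamma)^k$. Markov's inequality bounds the fraction by $(1+2\gamma)^ke^{-(c+2\gamma)k}\le e^{-ck}$. ∎

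We next record an overlap bound. Let $J$ be a fixed subset of an $s$-element set, and let $J'$ be a uniformly random subset of a given size. If both sizes are at most $m$, a union bound gives $\Pr(|J\cap J'|\ge j)\le(m^2/s)^j/j!$. Consequently, for $\kappa\ge1$,
$$\mathbb E\big[\kappa^{|J\cap J'|};\ J\cap J'\ne\emptyset\big]\le e^{\kappa m^2/s}-1.\tag{14}$$

**Lemma 5.** *Let $1\le d=n-T+1\le K\le n$ and $\kappa\ge1$. Let $\mathcal B$ be an event determined by $X_1,\dots,X_n$ and the seed, symmetric in the last $K$ observations. Let $A$ be an event determined by $X_T,\dots,X_n$, on which $L_i\le\kappa$ for all $i\in[T,n]$. Then*
$$\mathbb P_T(\mathcal B\cap A)\le\mathbb P_\infty(\mathcal B)\,\mathbb P_T(A)+\big(e^{\kappa d^2/K}-1\big)^{1/2}.$$

**Proof.** Let $\varphi$ be the average of $e^{\Lambda_{T,n}}\mathbf 1_A$ over all permutations of the last $K$ observations. Then $\mathbb E_\infty\varphi=\mathbb P_T(A)$, and by symmetry $\mathbb P_T(\mathcal B\cap A)=\mathbb E_\infty[\varphi;\ \mathcal B]$.

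Each term of the average uses $d$ observations. Two terms are independent if they share none. If they share $j\ge1$ observations, their product has mean at most $\kappa^j$. By (14), $\mathrm{Var}_\infty\varphi\le e^{\kappa d^2/K}-1$. The Cauchy–Schwarz inequality gives the result. ∎

**Lemma 6.** *For every $f\in L^2(\mathbb P_\infty)$ and every $n$, $\ \mathbb E_\infty\max_{t\le n}(\mathsf M_{t,n}f)^2\le16\,\mathbb E_\infty f^2$.*

**Proof.** We follow the argument of Rota (1962). Write $\mathsf M_{t,n}=\mathsf L_t\mathsf R_t$, where $\mathsf L_t$ averages over permutations of $[1,t-1]$ and $\mathsf R_t$ over permutations of $[t,n]$. As $t$ increases, the $\mathsf R_t$ are conditional expectations on increasing $\sigma$-fields, and the $\mathsf L_t$ are conditional expectations on decreasing ones. With $f^*=\max_t|\mathsf R_tf|$, we have $|\mathsf M_{t,n}f|\le\mathsf L_tf^*$. Apply Doob's $L^2$ inequality twice. ∎

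**Lemma 7** (a case of an inequality of Newman, 1980). *For finitely many increasing events $A_i,A_j'$ of independent real random variables,*
$$\mathrm{Cov}(\mathbf 1_{\cup_iA_i},\mathbf 1_{\cup_jA_j'})\le\sum_{i,j}\mathrm{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_j'}).$$

**Proof.** Let $Z=\sum_i\mathbf 1_{A_i}$ and write $Z=(Z\wedge1)+(Z-1)_+$. Decompose $Z'=\sum_j\mathbf 1_{A_j'}$ in the same way. All four pieces are increasing. By Harris's inequality, the four terms in the expansion of $\mathrm{Cov}(Z,Z')$ are nonnegative. One of them is the left side. ∎
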